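# The Cost of Evaluating a Graph Kernel at One Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a kernel expansion can be evaluated at one vertex of a graph from $q$ local queries, for every kernel that is a continuous function of the normalized Laplacian. Error is measured in mean square over the vertices, in the worst case over coefficients and over graphs of unrestricted degree. In this setting, branching random walks with a linear readout are minimax among all adaptive randomized algorithms. Up to absolute constants, their optimal error is an explicit functional built from the partial results of Horner's rule. If the graph is known and only coefficient lookups are counted, we obtain a second formula, and we characterize each individual kernel matrix up to constant factors in error and budget. For real coefficients, the hardest positive, decreasing, 1-Lipschitz functions of the Laplacian need $\exp((\pi^2/8+o(1))/\varepsilon)$ queries for error $\varepsilon$.

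## 1 Introduction

Many learning algorithms on graphs apply a function of the Laplacian to a vector. Smola and Kondor [2003] organized these functions into a family of kernels $K=r(\tilde L)^{-1}$, which includes the diffusion kernel of Kondor and Lafferty [2002]. They noted that one often needs only a small part of the output, and suggested replacing $1/r$ by a polynomial of low degree. This leaves a basic question open. Which members of the family can be used without reading most of the graph, and at what cost?

Sampling methods go back to von Neumann and Ulam [Forsythe and Leibler, 1950]. Their descendants include neighbor sampling [Hamilton et al., 2017] and graph random features [Choromanski, 2023, Reid et al., 2024]. Query bounds are known for diagonally dominant systems [Andoni et al., 2019, Feng et al., 2025, Kwok et al., 2025], for PageRank and related scores [Bressan et al., 2018, Cui et al., 2026], and for mixtures of random walks [arXiv:2612.08543]. These results treat particular functions or classes, under error criteria different from ours.

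For general functions, Montanaro and Shao [2024] bound the classical cost of a matrix entry from below by an exponential in the approximate degree. Their theorem concerns sparse Hermitian matrices. On graphs, degree does not determine the cost: an $m$-step walk costs $O(m)$ queries at fixed accuracy, while we shall see that the Chebyshev filter of degree $m$ costs exponentially many.

In this paper we answer the question for every continuous function and every query budget, in the worst case over graphs of unrestricted degree, with error averaged over the vertices. The main result, Theorem 2, gives the minimax error up to constants that depend on neither the function nor the budget. We know of no earlier characterization of this generality.

Our lower bounds use two principles of information-based complexity: randomized algorithms can be tested against random inputs, and adaptivity does not help against Gaussian inputs [Traub et al., 1988]. See also Novak [1992] on linear randomized methods in Hilbert spaces. Our algorithm is a form of particle splitting [Kahn and Harris, 1951], with samples allocated as in multilevel Monte Carlo [Giles, 2008]. Its main new ingredient is a rule for removing particles which loses only a constant factor, at all frequencies at once.

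**Outline of the Paper:** Section 2 defines the problem and shows that branching walks are minimax. Section 3 derives the explicit formula. Section 4 treats known graphs and binary labels. Section 5 finds the sharp exponents for monotone kernels and Chebyshev filters.

## 2 Local Evaluation

Let $G$ be a finite undirected graph without isolated vertices, with nonnegative weight matrix $W$ and degree matrix $D$. Write $\tilde L=I-D^{-1/2}WD^{-1/2}$ and $P=D^{-1}W$. Let $\mu(x)\propto D_{xx}$ be the stationary distribution. Then $P$ is self-adjoint on $L^2(\mu)$, with spectrum in $[-1,1]$. Putting $f(z)=1/r(1-z)$, we have
$$K=r(\tilde L)^{-1}=D^{1/2}f(P)D^{-1/2}.$$
Evaluating $K\alpha$ at $x$ therefore amounts to evaluating $f(P)y$ at $x$, where $y=D^{-1/2}\alpha$. We call the entries of $y$ *labels*. Throughout, $f:[-1,1]\to\mathbb R$ is any continuous function, $\|\cdot\|_\infty$ is the maximum on $[-1,1]$, and $q\ge1$ is an integer.

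An algorithm starts with the name, degree and label of a vertex $x$. A **query** returns the same information about one more vertex, chosen in one of three ways:

- by its name;
- by its position in the adjacency list of a vertex already seen;
- by one random step of $P$ from a vertex already seen.

Names and list orders are arbitrary. The algorithm may be adaptive, randomized and nonlinear, and only queries are counted. It has **error** at most $e$ if its output $\hat h(x)$ satisfies
$$\sum_x\mu(x)\,\mathbb E\big(\hat h(x)-(f(P)y)(x)\big)^2\le e^2\|y\|_\mu^2 \tag{1}$$
for all graphs and all real $y$. Equivalently, $K\alpha$ is estimated with mean squared Euclidean error at most $e^2\|\alpha\|^2$. Let $E_q(f)$ be the infimum of the error over algorithms making at most $q$ queries.

### 2.1 Tree Estimators

Take a finite tree with root $o$ and real weights $w_u$ on its nodes. Write $|u|$ for the depth of $u$ and $u^-$ for its parent. Set $X_o=x$, and obtain each $X_u$ by an independent step of $P$ from $X_{u^-}$. The **tree estimator** outputs $\sum_uw_uy(X_u)$ and makes one query per edge. Define
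$$a_u(z)=\sum_{v}w_vz^{|v|-|u|},\qquad R(z)=\big(f(z)-a_o(z)\big)^2+(1-z^2)\sum_{u\ne o}a_u(z)^2, \tag{2}$$
where $v$ ranges over $u$ and its descendants.

**Lemma 1 (Risk of a Tree).** *On every graph, the left side of (1) for a tree estimator equals $\langle y,R(P)y\rangle_\mu$.*

**Proof** Let $h_u=a_u(P)y$. Since $w_u=a_u(z)-z\sum_{v^-=u}a_v(z)$, the output is
$$h_o(x)+\sum_{u\ne o}\big[h_u(X_u)-(Ph_u)(X_{u^-})\big].$$
If parents are exposed before their children, the brackets are martingale differences. For $x\sim\mu$, every $X_u$ has law $\mu$. The bracket at $u$ thus has second moment $\|h_u\|_\mu^2-\|Ph_u\|_\mu^2$. Adding these to $\|f(P)y-h_o\|_\mu^2$ proves the claim. ■

### 2.2 Gaussian Labels

Suppose that a target $\tau$ and the labels are jointly centered Gaussian. For a fixed set $S$ of vertices, let
$$v(S)=\min_w\mathbb E\Big(\tau-\sum_{u\in S}w_uy(u)\Big)^2 .$$
An adaptive algorithm which reads the random set $S$ satisfies
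$$\mathbb E(\hat h-\tau)^2\ge\mathbb E\,v(S). \tag{3}$$
To see this, fix all randomness that is independent of the Gaussian variables. Each query is then determined by the earlier answers. By induction, the posterior is the Gaussian law conditioned on the values read. Its variance does not depend on those values, and equals $v(S)$.

Our hard graph is the cube $\{0,1\}^d$. For $z\in[-1,1]$, let $g_z$ be the centered Gaussian field with covariance
$$z^{\operatorname{dist}(u,v)}=\sum_{B\subseteq[d]}\Big(\frac{1-z}2\Big)^{|B|}\Big(\frac{1+z}2\Big)^{d-|B|}\chi_B(u)\chi_B(v),$$
where the $\chi_B$ are the Walsh characters. Note that $g_0$ is white noise. Since $P\chi_B=(1-2|B|/d)\chi_B$, any two functions $\varphi,\psi$ satisfy
$$\mathbb E\big[(\varphi(P)g_z)(x)\,(\psi(P)g_z)(x)\big]=\mathbb E\,\varphi(Z_z)\psi(Z_z), \tag{4}$$
where $Z_z$ is the average of $d$ independent signs of mean $z$. For large $d$, the field $g_z$ is therefore nearly an eigenfunction with eigenvalue $z$.

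**Theorem 1 (Trees Are Minimax).** *For every continuous $f$,*
$$E_q(f)^2=\inf\ \max_{|z|\le1}\mathbb E R(z),$$
*where the infimum is over finitely supported distributions on weighted trees with at most $q$ edges. The lower bound is approached on cubes with random names and list orders, carrying Gaussian labels with standard normal marginals.*

**Proof** Call the right side $\rho$. Lemma 1 gives $E_q(f)^2\le\rho$.

The functions $\mathbb ER$ form a convex subset of $C[-1,1]$ which is disjoint from the open convex set $\{g:\max g<\rho\}$. Separation gives a probability measure $\nu$ such that $\int R\,d\nu\ge\rho$ for every weighted tree with at most $q$ edges.

Fix $0<\eta<1$ and replace $\nu$ by $(1-\eta)\nu+\eta\delta_0$. For trees with $R(0)\ge\rho/\eta$, the new atom alone gives $\int R\,d\nu\ge\rho$. The other trees have bounded weights, because
$$R(0)=(f(0)-w_o)^2+\sum_{u\ne o}w_u^2,$$
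so their risk functions are equicontinuous. We can therefore discretize the rest of the measure. This gives a finitely supported $\nu=\sum_i\nu_i\delta_{z_i}$ on $(-1,1)$, with mass at least $\eta$ at $0$, such that all our trees satisfy
$$\int R\,d\nu\ge\rho':=(1-\eta)\rho-\eta .$$

On the cube, take independent fields $g_{z_i}$ and set
$$y=\sum_i\sqrt{\nu_i}\,g_{z_i},\qquad \tau=\sum_i\sqrt{\nu_i}\,f(z_i)g_{z_i}(x).$$
Each label has variance one. By (4), $\mathbb E(\tau-(f(P)y)(x))^2\to0$ as $d\to\infty$.

Choose the names and list orders uniformly at random, and expose them only when queried. An unread list position is uniform over at least $d-q$ directions, and a new name belongs to a uniform unseen vertex. Hence the following holds with probability $1-o(1)$. Every newly traversed edge flips a coordinate that has not been flipped before, and every query by a new name lands at distance at least $d/3$ from $x$.

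On this event, the vertices reached from $x$ by neighbor queries form an isometrically embedded tree $S_0$. All other vertices of the observed set $S$ are at distance at least $d/3-2q$ from $S_0$. The covariances of their labels with $\tau$ and $y|_{S_0}$ tend to zero. The covariance matrix of $y|_S$ is at least $\eta I$. It follows that $v(S)=v(S_0)-o(1)$, uniformly on the event.

On $S_0$, the variables $g_z(u)-zg_z(u^-)$ have variance $1-z^2$. They are uncorrelated with one another and with $g_z(x)$. Expanding in these variables gives
$$\mathbb E\Big(\tau-\sum_{u\in S_0}w_uy(u)\Big)^2=\int R\,d\nu\ge\rho'$$
for all weights $w$. By (3), every algorithm has mean squared error at least $\rho'-o(1)$. Averaging (1) over our random input, and letting $d\to\infty$ and then $\eta\to0$, gives $E_q(f)^2\ge\rho$. ■

## 3 The Cost of a Kernel

Theorem 1 still involves a search over all trees. We now replace it by an approximation problem in one variable.

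### 3.1 The Horner Norm

For a real polynomial $p(z)=\sum_kc_kz^k$, the partial results of Horner's rule are
$$p_j(z)=\sum_{k\ge j}c_kz^{k-j}.$$
For a probability measure $\nu$ on $[-1,1]$, put $\|g\|_\nu^2=\int(1-z^2)g(z)^2\,d\nu$.

**Definition 1 (Horner Norm).** *Let*
$$H(p)=\sup_\nu\sum_{j\ge1}\|p_j\|_\nu,\qquad \Phi_q(f)=\inf_p\Big\{\|f-p\|_\infty+\frac{H(p)}{\sqrt q}\Big\},$$
*where $p$ ranges over polynomials of all degrees.*

This is a norm on polynomials modulo constants. With $A(p)=\sum_{k\ge1}|c_k|$, it satisfies
$$A(p)\le H(p)\le\sum_k\sqrt k\,|c_k|. \tag{5}$$
For the first inequality, take $\nu=\delta_0$. For the second, Cauchy–Schwarz and $(1-z^2)\sum_{i<k}z^{2i}\le1$ give $H(z^k)\le\sqrt k$.

**Theorem 2 (Cost of a Kernel).** *For every continuous $f$ and every $q\ge1$,*
$$\tfrac12\,\Phi_q(f)\le E_q(f)\le80\,\Phi_q(f).$$
*More precisely, $E_q(f)\le\|f-p\|_\infty+80H(p)/\sqrt q$ for every polynomial $p$.*

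**Proof of the lower bound** Let $e>E_q(f)$. By Theorem 1, some random tree has $\mathbb ER\le e^2$ on $[-1,1]$. Put $p=\mathbb Ea_o$. Jensen's inequality gives $\|f-p\|_\infty\le e$.

Let $n_j$ be the expected number of nodes at depth $j$, so that $\sum_{j\ge1}n_j\le q$. Since $p_j=\mathbb E\sum_{|u|=j}a_u$, two applications of Cauchy–Schwarz give
$$\sum_{j\ge1}\|p_j\|_\nu\le\sum_{j\ge1}\sqrt{n_j}\Big(\mathbb E\sum_{|u|=j}\|a_u\|_\nu^2\Big)^{1/2}\le e\sqrt q$$
for every $\nu$. Hence $\Phi_q(f)\le2e$. ■

The upper bound occupies the next two subsections.

### 3.2 Branching and Pruning

The lower bound suggests keeping $n_j$ walkers at depth $j$, and hoping for variance $(1-z^2)\sum_jp_j^2/n_j$. The difficulty is that $n_j$ may rise and fall many times. Removing a walker discards information collected throughout its life, and this adds variance.

We remove the youngest walkers first, after a random delay that grows with the time for which they were needed. The delay comes from the queue recursion of Lindley [1952]. Its randomization is in the spirit of rent-or-buy algorithms [Karlin et al., 1994].

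**Lemma 2 (Pruning).** *Let $p$ have degree $m$, and let $N>0$. There is a random tree, taking finitely many values, which always has at most $m+6N$ edges and $a_o=p$, and which satisfies*
$$(1-z^2)\,\mathbb E\sum_{u\ne o}a_u(z)^2\le\frac{8H(p)^2}{N}\qquad\text{for all }|z|\le1.$$

**Proof** We may assume $m\ge1$. Let $n$ range over positive vectors with $n_1+\dots+n_m=N$. The minimax theorem [Sion, 1958] and Cauchy–Schwarz give
$$\inf_n\max_\nu\sum_j\frac{\|p_j\|_\nu^2}{n_j}=\max_\nu\inf_n\sum_j\frac{\|p_j\|_\nu^2}{n_j}=\frac{H(p)^2}N .$$
We can thus fix $n$ such that, for all $|z|\le1$,
$$(1-z^2)\sum_{j=1}^m\frac{p_j(z)^2}{n_j}\le\frac{2H(p)^2}N. \tag{6}$$

*The schedule.* Draw a single $\theta$ uniformly from $[2,3]$. For $i\ge1$, let $I_i=\{j\in[m]:n_j>2^{i-1}\}$ and define
$$V^i_0=0,\qquad V^i_j=\max\{0,\;V^i_{j-1}+\theta\mathbf 1_{I_i}(j)-1\},\qquad J_i=\{j\in[m]:V^i_j>0\}.$$
Then $I_i\subseteq J_i$ and $J_1\supseteq J_2\supseteq\cdots$.

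Let $\ell_i(b)$ be the length of the run of consecutive elements of $J_i$ ending at $b-1$, which is zero if $b-1\notin J_i$. Let $\kappa$ be the number of elements of $I_i$ in that run. Then $V^i_{b-1}=\theta\kappa-\ell_i(b)\ge0$, so $\ell_i(b)\le3\kappa$. Summing over maximal runs gives
$$|J_i|\le3|I_i|. \tag{7}$$

As a function of $\theta$, the value $V^i_{b-1}$ is continuous, nonnegative, nondecreasing and piecewise linear. Its slope is $\kappa$, except at finitely many points. If $b\in[m]\setminus J_i$, then $b\notin I_i$ and $V^i_{b-1}\le1$. Therefore
$$\mathbb E\big[\ell_i(b)\mathbf 1\{b\notin J_i\}\big]\le3\int_2^3\frac{dV^i_{b-1}}{d\theta}\,\mathbf 1\{V^i_{b-1}\le1\}\,d\theta\le3,$$
and so, for $b\in[m]$,
$$\mathbb E\big[(1+\ell_i(b))\mathbf 1\{b\notin J_i\}\big]\le4\cdot\mathbf 1\{b\notin I_i\}. \tag{8}$$

*The tree.* Put $h_0=0$ and $h_j=\#\{i:j\in J_i\}$. The nodes at depth $j\le m$ are the binary strings of length $h_j$, each with weight $c_j2^{-h_j}$. The parent of a string is obtained by truncating it, or padding it with zeros, to length $h_{j-1}$. Clearly $a_o=p$. By (7), the number of edges is
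$$\sum_{j=1}^m2^{h_j}=m+\sum_i2^{i-1}|J_i|\le m+3\sum_j\ \sum_{i:\,2^{i-1}<n_j}2^{i-1}\le m+6N .$$

*The variance.* Fix a depth $j\ge1$. For $h\le h_j$, let $U_h$ be the uniform probability vector on those strings at depth $j$ which vanish after position $h$. Then
$$\langle U_h,U_{h'}\rangle=2^{-\max(h,h')}=\sum_{i\ge1}2^{-i}\,\mathbf 1\{h<i\}\,\mathbf 1\{h'<i\}. \tag{9}$$
For $k\ge j$, put $h(j,k)=\min(h_j,\dots,h_k)$. The ancestor at depth $j$ of a uniform node at depth $k$ has law $U_{h(j,k)}$. Hence
$$(a_u)_{|u|=j}=\sum_{k\ge j}c_kz^{k-j}\,U_{h(j,k)}.$$

Let $b=b_i(j)$ be the first integer $b\ge j$ outside $J_i$. Then $h(j,k)<i$ exactly when $k\ge b$. Using (9), and noting that $p_{m+1}=0$, we obtain
$$\sum_{|u|=j}a_u^2=\sum_{i\ge1}2^{-i}\big(z^{\,b_i(j)-j}\,p_{b_i(j)}\big)^2 .$$
Each $b\in[m]\setminus J_i$ equals $b_i(j)$ for exactly $1+\ell_i(b)$ values of $j$. Sum over $j$, and use $|z|\le1$ and (8):
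$$\mathbb E\sum_{u\ne o}a_u^2\le4\sum_{b=1}^mp_b^2\sum_{i:\,2^{i-1}\ge n_b}2^{-i}\le4\sum_{b=1}^m\frac{p_b^2}{n_b}.$$
Now apply (6). ■

### 3.3 Truncation

It remains to control the degree.

**Lemma 3 (Truncation).** *For every polynomial $p$ and integer $s\ge1$, there is a polynomial $p^{[s]}$ of degree less than $2s$ with*
$$H(p^{[s]})\le3H(p),\qquad\|p-p^{[s]}\|_\infty\le11H(p)/\sqrt s .$$

**Proof** Let $p^{[s]}$ be the average of the partial sums $\sum_{k<b}c_kz^k$ over $s<b\le2s$. The $j$-th Horner polynomial of such a partial sum is $p_j-z^{b-j}p_b$ for $j<b$, and zero otherwise. Thus
$$\sum_{j\ge1}\|p^{[s]}_j\|_\nu\le H(p)+\frac1s\sum_{s<b\le2s}2s\|p_b\|_\nu\le3H(p).$$

Fix $z\in[0,1]$. We can write $p^{[2s]}(z)-p^{[s]}(z)=\sum_kc_kg(k)$ with $g(k)=\chi(k)z^k$. Here $0\le\chi\le1$, the function $\chi$ vanishes for $k\le s$, and its increments are at most $1/s$ in absolute value. Since $(1-z)z^s\le1/s$, we have $|g(k)-g(k-1)|\le2/s$.

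Put $\zeta=1-1/s$, substitute $c_k=p_k(\zeta)-\zeta p_{k+1}(\zeta)$, and sum by parts:
$$\Big|\sum_kc_kg(k)\Big|=\Big|\sum_{k\ge1}p_k(\zeta)\big(g(k)-\zeta g(k-1)\big)\Big|\le\frac3s\cdot\frac{H(p)}{\sqrt{1-\zeta^2}}\le\frac{3H(p)}{\sqrt s}.$$
The same bound holds for negative $z$, because $H$ is invariant under $p(z)\mapsto p(-z)$. Sum it over $s,2s,4s,\dots$ and use $3/(1-2^{-1/2})<11$. ■

**Proof of the upper bound in Theorem 2** For $q\ge8$, put $s=\lfloor q/8\rfloor\ge q/16$ and apply Lemma 2 to $p^{[s]}$ with $N=s$. The tree has at most $8s\le q$ edges. By Lemmas 1 and 3, its error is at most
$$\|f-p\|_\infty+(11+3\sqrt8)\frac{H(p)}{\sqrt s}\le\|f-p\|_\infty+\frac{80H(p)}{\sqrt q}.$$
For $q<8$, output $c_0y(x)$. By (5), the error is at most $\|f-p\|_\infty+H(p)$, which suffices. ■

### 3.4 Examples of Kernels

**Corollary 1.** *Let $t\ge1$. The diffusion kernel $f=e^{-t(1-z)}$, the regularized Laplacian $f=(1+t(1-z))^{-1}$ and, for integer $t$, the lazy walk $f=((1+z)/2)^t$ all satisfy*
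$$E_q(f)=\Theta\big(\min\{1,\sqrt{t/q}\}\big),$$
*with absolute constants.*

**Proof** In each case the Taylor coefficients form a probability distribution with mean at most $t$. By (5), the Taylor polynomials have $H\le\sqrt t$. Together with the choice $p=0$, this gives the upper bound.

For any polynomial, $p'(z)=\sum_{j\ge1}z^{j-1}p_j(z)$. Hence $\sqrt{1-z^2}\,|p'(z)|\le H(p)$, which says that $p(\cos\vartheta)$ is $H(p)$-Lipschitz in $\vartheta$. Since $\arccos(1-1/t)\le2/\sqrt t$, we get
$$\tfrac13\le f(1)-f(1-1/t)\le2\|f-p\|_\infty+2H(p)/\sqrt t .$$
Thus $\Phi_q(f)\ge\frac16\min\{1,\sqrt{t/q}\}$. ■

For these kernels, independent walks already achieve the optimal order. The band-pass filter $f=z^m(1-z^2)$ shows what branching can add. Since $\max_z|z|^i(1-z^2)^{3/2}=O((i+1)^{-3/2})$, we have $H(f)=O(1)$. For $q\ge2(m+2)$, Lemma 2 gives an unbiased estimator with error $O(q^{-1/2})$.

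By contrast, a tree that branches only at its root has at most $q/m$ nodes at depth $m$. If a random tree of this kind is unbiased, meaning $\mathbb Ea_o=f$, then $\mathbb ER(0)\ge m/q$. Among unbiased tree estimators, branching therefore saves a factor of order $m$ in queries.

## 4 Known Graphs

Sometimes the graph is available in full, and only the labels are expensive.

### 4.1 Individual Matrices

Let $K$ be any real square matrix, known to the algorithm. To estimate $(K\alpha)_x$, the algorithm may read $\alpha_x$ and $q$ further entries of $\alpha$. Let $\lambda_q(K)$ be the infimum of those $e$ for which the mean squared error, summed over $x$, can be kept at most $e^2\|\alpha\|^2$ for all $\alpha$.

Call a matrix *$q$-sparse* if each row has at most $q$ nonzero off-diagonal entries. We write $\|\cdot\|$ for the spectral norm and $|M|$ for the entrywise absolute value.

**Lemma 4.** *Let $\Sigma$ range over positive semidefinite matrices of trace one, and $M$ over $q$-sparse matrices. Then*
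$$\lambda_q(K)^2=\max_\Sigma\min_M\operatorname{tr}\big((K-M)\Sigma(K-M)^\top\big)=\inf_{\text{random }M}\big\|\mathbb E(K-M)^\top(K-M)\big\|,$$
*where the random matrices take finitely many values.*

**Proof** The last two quantities agree by the minimax theorem. A random $M$ defines an algorithm, so they bound $\lambda_q(K)^2$ from above. Applying (3) to each row, with $\alpha\sim N(0,\Sigma)$, shows that they bound it from below. ■

**Theorem 3 (Cost of a Matrix).** *For a real square matrix $K$, let*
$$\Gamma_q(K)=\inf\Big\{\|K-S-B\|+\frac{\|\,|B|\,\|}{\sqrt q}\ :\ S\text{ is }2q\text{-sparse},\ B\text{ is arbitrary}\Big\}.$$
*Then $\lambda_{3q}(K)\le\Gamma_q(K)\le4\lambda_q(K)$.*

Up to constants, then, the best one can do is to compute one part of $K$ exactly, sample a second part, and ignore the rest.

**Proof** Given $S$ and $B$, compute $(S\alpha)_x$ exactly. For any $\beta>\|\,|B|\,\|$, there is a positive vector $\xi$ with $|B|^\top|B|\xi\le\beta^2\xi$: take the Perron vector of a small positive perturbation of $|B|^\top|B|$.

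In each nonzero row $x$ of $B$, sample $v$ with probability $|B_{xv}|\xi_v/(|B|\xi)_x$, and divide $B_{xv}\alpha_v$ by this probability. The result is unbiased for $(B\alpha)_x$. Its second moments, summed over $x$, equal
$$\sum_v\alpha_v^2\,\frac{(|B|^\top|B|\xi)_v}{\xi_v}\le\beta^2\|\alpha\|^2 .$$
Averaging $q$ samples proves the first inequality.

For the second, let $e>\lambda_q(K)$. Lemma 4 gives a random $q$-sparse $M$ with $\mathbb E(K-M)^\top(K-M)\preceq e^2I$. In particular, $\|K-\mathbb EM\|\le e$.

Call a position $(x,v)$ *light* if $v\ne x$ and $\Pr(M_{xv}\ne0)\le1/2$. Each row has at most $2q$ other off-diagonal positions. Let $K^\circ$ and $M^\circ$ be the restrictions to the light positions. For each column $v$,
$$\tfrac12\sum_x(K^\circ_{xv})^2\le\mathbb E\sum_x(K^\circ_{xv}-M^\circ_{xv})^2\le e^2 .$$
By the triangle inequality, $\mathbb E\sum_x(M^\circ_{xv})^2\le(1+\sqrt2)^2e^2\le9e^2$. Cauchy–Schwarz in each row now gives
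$$\mathbb E\big\||M^\circ|\alpha\big\|^2\le q\,\mathbb E\sum_{x,v}(M^\circ_{xv})^2\alpha_v^2\le9qe^2\|\alpha\|^2 .$$
Take $B=\mathbb EM^\circ$ and $S=\mathbb EM-B$. Then $S$ is $2q$-sparse, and $\|\,|B|\,\|\le\|\mathbb E|M^\circ|\|\le3e\sqrt q$. ■

### 4.2 Functions of the Laplacian

Let $\Lambda_q(f)$ be the supremum of $\lambda_q(f(I-\tilde L))$ over all graphs. Clearly $\Lambda_q(f)\le E_q(f)$. In this model, the coefficient sum $A$ takes the place of the Horner norm.

**Theorem 4 (Cost in Labels).** *For continuous $f$, let $\Psi_q(f)=\inf_p\{\|f-p\|_\infty+A(p)/\sqrt q\}$. Then*
$$\tfrac12\Psi_q(f)\le\Lambda_q(f)\le\Psi_q(f).$$
*More precisely, if $e$ exceeds the supremum of $\lambda_q(f(P))$ over cubes, then some polynomial $p$ has $\|f-p\|_\infty\le e$ and $A(p)\le e\sqrt q$.*

**Proof** For the upper bound, choose $k\ge1$ with probability $|c_k|/A(p)$. Walk $k$ steps from $x$, read the final label, and multiply it by $A(p)\operatorname{sign}c_k$. Average $q$ such samples and add $c_0y(x)$. This is unbiased for $(p(P)y)(x)$, and its variance, averaged over $x\sim\mu$, is at most $A(p)^2\|y\|_\mu^2/q$.

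For the lower bound, fix $e'$ strictly between the supremum and $e$. On the $d$-cube, with $K=f(P)$, take a random $q$-sparse $M$ such that $\mathbb E(K-M)^\top(K-M)\preceq e'^2I$. For uniform $x$, let
$$p(z)=\mathbb E_{x,M}\sum_vM_{xv}\,z^{\operatorname{dist}(x,v)} .$$
The variable $((K-M)g_z)(x)$ has second moment at most $e'^2$. By (4), its covariance with $g_z(x)$ is $\mathbb Ef(Z_z)-p(z)$. Hence
$$|\mathbb Ef(Z_z)-p(z)|\le e'\qquad\text{for all }|z|\le1.$$

At $z=0$, the same second moment is $\mathbb E\sum_v(K_{xv}-M_{xv})^2$. Equation (4) also gives $\sum_{v\ne x}K_{xv}^2=\operatorname{Var}f(Z_0)$. Since $M$ is $q$-sparse,
$$A(p)\le\mathbb E\sum_{v\ne x}|M_{xv}|\le\sqrt q\,\Big(e'+\sqrt{\operatorname{Var}f(Z_0)}\Big).$$
As $d\to\infty$, this variance tends to zero and $\mathbb Ef(Z_z)\to f(z)$ uniformly. A sufficiently large $d$ gives the required $p$. ■

### 4.3 Binary Labels

Let $E_q^\pm$ and $\Lambda_q^\pm$ be the minimax errors when (1) is required only for labels in $\{-1,1\}$.

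**Theorem 5 (Binary Labels).** *There is an absolute constant $c>0$ such that $E_q^\pm(f)\ge c\,\Phi_q(f)$ and $\Lambda_q^\pm(f)\ge c\,\Psi_q(f)$ for all continuous $f$ and all $q\ge1$.*

**Proof** Fix an integer $b$. Clipping a real number to $[-b,b]$ and taking $b$ signed binary digits gives
$$y=\sum_{i=1}^b b2^{-i}\sigma_i(y)+\varrho(y),\qquad\sigma_i(y)\in\{-1,1\}.$$
For standard normal $y$, the quantity $\delta_b=(\mathbb E\varrho(y)^2)^{1/2}$ decreases exponentially in $b$.

Consider the hard Gaussian labels of Theorem 1 for the budget $(b+1)q$. Run a $q$-query algorithm for binary labels on each $\sigma_i\circ y$. Run the algorithm of Theorem 2 on $\varrho\circ y$, and combine the answers linearly. Theorems 1 and 2 give
$$\frac{\Phi_q(f)}{2\sqrt{b+1}}\le\tfrac12\Phi_{(b+1)q}(f)\le b\,E_q^\pm(f)+80\,\delta_b\,\Phi_q(f).$$
For a large absolute constant $b$, the last term is at most half of the left side. This proves the first claim.

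The same argument proves the second claim, once we know that its lower bound is witnessed by Gaussian labels with standard marginals. The minimum in Lemma 4 is concave in $\Sigma$, and for $K=f(P)$ on the cube it is invariant under translations. Averaging a maximizing $\Sigma$ over translations makes its diagonal constant, and rescaling gives standard marginals. ■

## 5 Monotone Kernels

Smola and Kondor single out positive, decreasing functions of the Laplacian. In our variable these are the positive, nondecreasing $f$. Let $\mathcal M$ be the set of such functions which are 1-Lipschitz. We also consider the Chebyshev polynomials $T_m$, the filter basis of Defferrard et al. [2016].

**Theorem 6 (Sharp Exponents).** *The following hold for real labels, both for $E_q$ and with $\Lambda_q$ in its place.*

1. *As $q\to\infty$, $\displaystyle\ \sup_{f\in\mathcal M}E_q(f)=(1+o(1))\,\frac{\pi^2}{8\ln q}$.*
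2. *For fixed $0<\varepsilon<1$ and $m\to\infty$, the least $q$ with $E_q(T_m)\le\varepsilon$ is $e^{(\pi/2+o(1))m}$.*

The cost of a Chebyshev filter thus grows by a factor $e^{\pi/2}\approx4.81$ per degree. Sampling its monomial expansion directly gives the larger factor $(1+\sqrt2)^2\approx5.83$.

We use two classical results on approximating a bounded real function $F$ on $\mathbb R$ by real entire functions of exponential type at most $\omega$ [Achieser, 1956]:

- If $F$ is $C$-Lipschitz, uniform error $\pi C/(2\omega)$ is attainable.
- If $F$ is analytic and bounded by $C$ on $|\operatorname{Im}s|<\gamma$, uniform error $(8/\pi)Ce^{-\gamma\omega}$ is attainable.

**Proof** Since $\Lambda_q\le E_q$, it suffices to bound $E_q$ from above and $\Lambda_q$ from below. Both bounds use the substitution $z=\tanh s$, which maps the strip $|\operatorname{Im}s|<\pi/4$ onto the unit disc.

*Upper bounds.* Suppose that $F_\omega$ has type at most $\omega$ and $|F_\omega|\le2$ on $\mathbb R$. Then $|F_\omega|\le2e^{\pi\omega/4}$ on the strip. For $0<\eta<1$, Cauchy's estimate bounds the $k$-th Taylor coefficient of
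$$g(z)=F_\omega\big(\operatorname{artanh}((1-\eta)z)\big)$$
by $2e^{\pi\omega/4}(1-\eta)^k$. By (5), $g$ is a uniform limit of polynomials with
$$H(p)\le2\eta^{-2}e^{\pi\omega/4}. \tag{10}$$

For $f\in\mathcal M$, the function $h(z)=f(z)-f(0)-z/2$ is $\frac12$-Lipschitz, and so is $h\circ\tanh$. Approximate the latter within $\pi/(4\omega)$, and take $\eta=\omega^{-2}$. Theorem 2 and (10) give
$$E_q(f)\le\frac\pi{4\omega}+\omega^{-2}+O\big(\omega^4e^{\pi\omega/4}q^{-1/2}\big).$$
Choose $\omega=\frac2\pi(1-\delta)\ln q$, and let $q\to\infty$ and then $\delta\to0$.

For the Chebyshev filter, write $T_m(\tanh s)=\cos(m\vartheta(s))$, where $\vartheta$ is real on $\mathbb R$ and $\vartheta'=-1/\cosh s$. Since $|\cosh s|\ge\cos(\operatorname{Im}s)$, this function is bounded by $e^{m\gamma/\cos\gamma}$ on $|\operatorname{Im}s|<\gamma<\pi/2$.

Fix $\delta>0$, choose $\gamma>0$ with $1/\cos\gamma<1+\delta$, and put $\omega=(1+\delta)m$. The error of approximation by type $\omega$ then tends to zero. Since $T_m$ is $m^2$-Lipschitz, the choice $\eta=m^{-3}$ gives
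$$E_q(T_m)\le o(1)+O\big(m^6e^{\pi(1+\delta)m/4}q^{-1/2}\big),$$
which proves the upper bound in part 2.

*Lower bounds.* For $\phi\in\{0,\frac12\}$ and $k\in\mathbb Z$, let $s_k=\pi(k+\phi)/\omega$. Let $\beta_k$ be probabilities proportional to $\exp(-\omega^{3/4}s_k^2)$, and define
$$\mathcal Lg=\sum_k(-1)^k\beta_k\,g(\tanh s_k).$$
Then $|\mathcal Lg|\le\|g\|_\infty$. Apply the residue theorem to
$$\frac{p(\tanh s)\,\exp(-\omega^{3/4}s^2)}{\sin(\omega s-\pi\phi)}$$
between the lines $\operatorname{Im}s=\pm\pi/4$. On these lines, $|\tanh s|=1$ and the denominator has modulus at least $\sinh(\pi\omega/4)$. The modulus of the Gaussian factor has integral $e^{O(\omega^{3/4})}$. Hence every polynomial satisfies
$$|\mathcal Lp|\le\big(|c_0|+A(p)\big)\,e^{-\pi\omega/4+O(\omega^{3/4})}. \tag{11}$$

For part 1, fix $\delta>0$ and put
$$\phi=0,\qquad\omega=\frac2\pi(1+\delta)\ln q,\qquad a=\frac{\pi}{4\omega\cosh^2\delta}.$$
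Let $h(\tanh s_k)=(-1)^ka$ for $|s_k|\le\delta$. Extend $h$ linearly between these points and by constants beyond them. Then $h$ is $\frac12$-Lipschitz, so $f=1+z/2+h$ belongs to $\mathcal M$ for large $q$. Moreover, $\mathcal Lh=(1-o(1))a$.

If $\Lambda_q(f)<e\le1$, take $p$ from Theorem 4. The coefficients of $p-1-z/2$ have absolute sum $O(\sqrt q)$. By (11),
$$e\ge\mathcal L(f-p)=\mathcal Lh-\mathcal L(p-1-z/2)\ge(1-o(1))a-q^{-\delta/2+o(1)}.$$
Letting $q\to\infty$ and then $\delta\to0$ proves part 1.

For part 2, take $\omega=m$, with $\phi=0$ for even $m$ and $\phi=\frac12$ for odd $m$. Since $\arcsin\tanh s=s+O(|s|^3)$,
$$T_m(\tanh s_k)=\pm(-1)^k+O(m|s_k|^3),$$
where the sign does not depend on $k$. As $\sum_k\beta_k|s_k|^3=O(m^{-9/8})$, we have $|\mathcal LT_m|=1-o(1)$.

Suppose that $\Lambda_q(T_m)\le\varepsilon$, and fix $e\in(\varepsilon,1)$. Theorem 4 and (11) give
$$1-o(1)\le e+O(\sqrt q)\,e^{-\pi m/4+o(m)} .$$
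Hence $q\ge e^{(\pi/2-o(1))m}$. ■

## 6 Conclusions

For mean square error on graphs of unrestricted degree, local evaluation of a continuous spectral kernel reduces to a problem of polynomial approximation. The penalty on the polynomial is its Horner norm when the graph must be explored, and the absolute sum of its nonconstant coefficients when only labels are counted. In both cases random walks are optimal up to absolute constants, even for binary labels. The standard kernels turn out to be unusually cheap members of their family, since monotonicity and a Lipschitz bound alone allow a cost of $\exp((\pi^2/8+o(1))/\varepsilon)$.

Theorem 3 covers the cost in labels on each individual graph, including sparse ones. We have not determined the total cost of exploration under a fixed degree bound.
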